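\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bths}{\bth^*}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\nm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Convergence of Stochastic Approximation via\\
the Running Maximum of the Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Vidyasagar on the stochastic
approximation (SA) algorithm.
The theorem applies when the associated ODE is globally exponentially
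stable.
It says that square-summable step sizes keep the iterates bounded almost
surely, and that the iterates converge if the step sizes also have an
infinite sum.
The original proof constructs a Lyapunov function with a bounded Hessian
and applies the Robbins--Siegmund theorem.
Ours uses one $L^2$-bounded martingale and Gronwall's inequality to obtain a
pathwise estimate, from which both conclusions can be read off.
It involves no Lyapunov function and no moments of the iterates, and it
does not need the two smoothness hypotheses of the original theorem.
The same estimate also yields the Borkar--Meyn theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

The SA algorithm of Robbins and Monro \cite{RM51} searches for a zero
$\bths$ of a map $\f:\R^d\to\R^d$ whose values are observed with errors.
Starting from $\bth_0$, it computes
\begin{equation}\label{eq:SA}
\bth_{t+1}=\bth_t+\alpha_t\bigl(\f(\bth_t)+\bxi_{t+1}\bigr),\qquad t\ge0,
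\end{equation}
where $\bxi_{t+1}$ is the error and the step sizes $\alpha_t\in(0,1)$ are
deterministic.
The classical conditions on the step sizes are
\begin{equation}\label{eq:sq}
\sum_{t=0}^\infty\alpha_t^2<\infty,
\end{equation}
\begin{equation}\label{eq:div}
\sum_{t=0}^\infty\alpha_t=\infty.
\end{equation}
Under these conditions, bounded iterates eventually follow the solutions of
\begin{equation}\label{eq:ODE}
\dot{\bth}=\f(\bth);
\end{equation}
see \cite{Benaim99,Borkar08}.
The difficult part of the analysis is to show that the iterates are bounded.

Borkar and Meyn \cite{BM00} did this by means of a second ODE, which
describes $\f$ at infinity.
Much earlier, Gladyshev \cite{Glad65} had treated the case where the
Euclidean distance to $\bths$ decreases along \eqref{eq:ODE}.
In his theorem \eqref{eq:sq} alone gives boundedness, and \eqref{eq:div} is
needed only for convergence.
Vidyasagar \cite{MV23} obtained this two-part conclusion for globally
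exponentially stable ODEs, subject to a decay condition on the second
derivatives of $\f$.
This is the culminating result of \cite{MV23}, and it is restated below as
Theorem \ref{thm:MV}.
Most of its proof goes into producing a Lyapunov function smooth enough for
a second-order Taylor expansion.
Nguyen and Maguluri \cite{NM23} later showed how to start from a nonsmooth
Lyapunov function and smooth it with a Moreau envelope.

The purpose of this paper is to prove Vidyasagar's theorem directly.
We measure every error against the running maximum
\[
R_t:=1+\max_{0\le k\le t}\nm{\bth_k-\bths}.
\]
The noise divided by $R_t$ has bounded variance, whatever the iterates do.
As a result, over a fixed length of ODE time ending at step $n$, the
iterates depart from the ODE by only $o(R_n)$.
If that length is chosen suitably, the ODE halves the distance to $\bths$.
So a late iterate is at most a fixed fraction of the running maximum, which
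forces boundedness.
The error $o(R_n)$ is then $o(1)$, and the same inequality gives convergence.

The ingredients have been used before.
Dividing the noise by an adapted, nondecreasing bound on the iterates is an
idea of Tsitsiklis \cite{Tsi94}, who applied it to maximum-norm
contractions.
Closely related running-maximum arguments for contractive maps are due to
Karandikar and Vidyasagar \cite{KV21} (see also \cite{KRV25}), and we claim
no novelty for Step 1 of our proof taken by itself.
The comparison with the ODE in Step 2 is the standard one
\cite[Chapter 2]{Borkar08}.
Nondecreasing scale factors, held fixed on blocks of time, appear in the
two-time-scale analyses \cite{LB17,MCLZ26}.
Our contribution is to carry the running maximum through the comparison
with the ODE, for the original iterates and all pairs of times at once, and
to observe that the resulting inequality proves the whole theorem.

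Section \ref{sec:main} gives the assumptions and the theorems, and compares
our proof with the earlier ones.
The proofs are in Section \ref{sec:proofs}.
Two examples follow in Section \ref{sec:ex}, and Section \ref{sec:conc}
concludes.

\section{Statements of Main Results}\label{sec:main}

\subsection{List of Assumptions}

We write $\nm{\cdot}$ for the Euclidean norm and its induced matrix norm,
and $\F_t$ for the $\sigma$-algebra generated by
$\bth_0,\bxi_1,\dots,\bxi_t$.
The solution of \eqref{eq:ODE} that starts at $\bth$ is $\bs(\cdot,\bth)$.
Apart from (F3$'$), the labels below agree with those in \cite{MV23}.
\begin{enumerate}
\item[(F1)] The point $\bths$ is the only zero of $\f$.
\item[(F2)] $\nm{\f(\bth)-\f(\bphi)}\le L\nm{\bth-\bphi}$ for all
$\bth,\bphi\in\R^d$.
\item[(F2$'$)] Assumption (F2) holds, and $\f$ is of class $C^2$.
\item[(F3)] For some $\mu\ge1$ and $\gamma>0$,
\[
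\nm{\bs(u,\bth)-\bths}\le\mu e^{-\gamma u}\nm{\bth-\bths},
\qquad\forall u\ge0,\ \forall\bth\in\R^d.
\]
\item[(F3$'$)] For some $T>0$ and $B<\infty$,
\[
\nm{\bs(u,\bth)-\bths}\le\tfrac12\nm{\bth-\bths}+B,
\qquad\forall u\in[T,T+1],\ \forall\bth\in\R^d.
\]
\item[(F4)] Each component $f_i$ of $\f$ satisfies
$\sup_{\bth}\nm{\nabla^2f_i(\bth)}\,\nm{\bth-\bths}<\infty$.
\item[(N1)] $E(\bxi_{t+1}\mid\F_t)=\bz$ almost surely, for every $t\ge0$.
\item[(N2)] For some $\sigma<\infty$ and every $t\ge0$, almost surely
\[
E(\nm{\bxi_{t+1}}^2\mid\F_t)\le\sigma^2(1+\nm{\bth_t-\bths}^2).
\]
\end{enumerate}

\subsection{Restatement of the Theorems of Vidyasagar and Borkar--Meyn}

The next two theorems are the ones to be reproved.
Neither is used in our arguments.
Theorem numbers in \cite{MV23} refer to the arXiv version.

\begin{theorem}[{\cite[Theorem 7]{MV23}}]\label{thm:MV}
Assume (F1), (F2$\,'$), (F3), (F4), (N1) and (N2).
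Then \eqref{eq:sq} implies that $\{\bth_t\}$ is almost surely bounded, and
\eqref{eq:sq} together with \eqref{eq:div} implies that $\bth_t\to\bths$
almost surely.
\end{theorem}

\begin{theorem}[\cite{BM00}]\label{thm:BM}
Assume (F1), (F2), (N1), (N2), \eqref{eq:sq} and \eqref{eq:div}.
Assume also that $\f_r(\bth):=\f(r\bth)/r$ converges to $\f_\infty(\bth)$
as $r\to\infty$, uniformly on compact sets, and that the origin is globally
exponentially stable for $\dot{\bth}=\f_\infty(\bth)$.
Then $\{\bth_t\}$ is almost surely bounded.
If moreover $\bths$ is globally asymptotically stable for \eqref{eq:ODE},
then $\bth_t\to\bths$ almost surely.
\end{theorem}

\subsection{Preliminaries}

The only limit theorem we use is that a martingale bounded in $L^2$
converges almost surely \cite[Section 12.1]{Williams91}.

We also use Gronwall's inequality, whose discrete form is as follows.
If $a_n,b_n,z_n\ge0$ for $n\ge m$ and $\{b_n\}$ is nondecreasing, then
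\begin{equation}\label{eq:gron}
z_n\le b_n+\sum_{t=m}^{n-1}a_tz_t\ \ (\forall n\ge m)
\quad\Longrightarrow\quad
z_n\le b_n\exp\Bigl(\sum_{t=m}^{n-1}a_t\Bigr)\ \ (\forall n\ge m).
\end{equation}
Indeed, the products $p_n:=\prod_{t=m}^{n-1}(1+a_t)$ satisfy
$p_n=1+\sum_{t=m}^{n-1}a_tp_t$, so $z_n\le b_np_n$ by induction.

\subsection{Theorem Statements}

Our main result is Theorem \ref{thm:MV} without its two smoothness
hypotheses.

\begin{theorem}\label{thm:main}
Assume (F1), (F2), (F3), (N1) and (N2).
\begin{enumerate}
\item Under \eqref{eq:sq}, $\sup_t\nm{\bth_t}<\infty$ almost surely.
\item Under \eqref{eq:sq} and \eqref{eq:div}, $\bth_t\to\bths$ almost surely.
\end{enumerate}
\end{theorem}

The proof also gives the following variant, which is not needed for
Theorem \ref{thm:main}.

\begin{theorem}\label{thm:var}
Assume (F1), (F2), (F3$\,'$), (N1) and (N2).
Then the first conclusion of Theorem \ref{thm:main} holds.
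So does the second, provided that $\bths$ is globally asymptotically stable
for \eqref{eq:ODE}.
The hypotheses of Theorem \ref{thm:BM} imply (F3$\,'$), so that theorem is a
special case.
\end{theorem}

\subsection{Discussion of the Theorems}

\subsubsection{Comparison with Lyapunov Proofs}

The proof of Theorem \ref{thm:MV} in \cite{MV23} starts from the converse
Lyapunov theorem of Corless and Glielmo \cite{CG98}.
It estimates the first and second derivatives of the flow with respect to
the initial condition, and uses (F4) and a lower bound on trajectories to
bound the Hessian of the Lyapunov function.
A Taylor expansion and the Robbins--Siegmund theorem \cite{RS71} complete
the argument.

The route through \cite[Corollary 3.2.1]{NM23} needs no derivatives of $\f$,
so convergence for merely Lipschitz $\f$ is not in itself new.
However, that result assumes a Lyapunov function with suitable bounds on its
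Clarke gradient.
Starting from (F3), one must construct this function, smooth it, check that
the negative drift survives the smoothing, and apply a supermartingale
theorem.
None of the steps of either route occurs in our proof.

\subsubsection{Comparison with the ODE Method}

The Borkar--Meyn argument \cite{BM00}, \cite[Chapter 3]{Borkar08} cuts time
into blocks and rescales the iterates at the start of each block.
The scale is fixed within a block, so the rescaled iterates need a
second-moment estimate before the martingale convergence theorem can be
applied.
A tracking estimate and an argument by contradiction then give boundedness,
and a separate theorem gives convergence.
The versions for Markovian noise in \cite{LCZ24,MCLZ26} also use blocks, and
extract limits with the Arzel\`a--Ascoli theorem.

Of all this we keep only martingale convergence and the tracking estimate.
Since our scale $R_t$ is updated at every step, no moment estimate is
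needed.
Since it is monotone, one summation by parts undoes the scaling, so there
is no rescaled process to study.
The tracking estimate is proved once and serves for both conclusions.

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Assume \eqref{eq:sq}, and translate coordinates so that $\bths=\bz$.
Then $\nm{\f(\bth)}\le L\nm{\bth}$, and hence
$\nm{\bs(u,\bth)}\le e^{Lu}\nm{\bth}$ for $u\ge0$.
Put
\[
\tau_n:=\sum_{t=0}^{n-1}\alpha_t,\qquad
R_n:=1+\max_{0\le t\le n}\nm{\bth_t},\qquad
\bM_n:=\sum_{t=0}^{n-1}\frac{\alpha_t\bxi_{t+1}}{R_t}.
\]

\emph{Step 1: The noise is small relative to $R_n$.}
The variable $R_t$ is $\F_t$-measurable, and $R_t^2\ge1+\nm{\bth_t}^2$.
By (N1) and (N2), $\{\bM_n\}$ is therefore a martingale with
$E\nm{\bM_n}^2\le\sigma^2\sum_{t=0}^\infty\alpha_t^2$, so it converges
almost surely.
Fix a sample path on which it converges; the rest of the proof is
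deterministic.
On this path,
\[
\epsilon_m:=\sup_{n\ge t\ge m}\nm{\bM_n-\bM_t}\to0
\quad\text{as }m\to\infty.
\]
Since $\alpha_t\bxi_{t+1}=R_t(\bM_{t+1}-\bM_t)$, summation by parts gives,
for $n\ge m$,
\[
\sum_{t=m}^{n-1}\alpha_t\bxi_{t+1}
=R_m(\bM_n-\bM_m)+\sum_{t=m+1}^{n}(R_t-R_{t-1})(\bM_n-\bM_t).
\]
The coefficients on the right are nonnegative and add up to $R_n$. Thus
\begin{equation}\label{eq:noise}
\Bigl\|\sum_{t=m}^{n-1}\alpha_t\bxi_{t+1}\Bigr\|\le\epsilon_mR_n.
\end{equation}

\emph{Step 2: So is the deviation from the ODE.}
Fix $m$, and let $\bx(u):=\bs(u-\tau_m,\bth_m)$ for $u\ge\tau_m$.
For $n\ge m$, subtracting the integrated ODE from the summed recursion gives
\begin{align*}
\bth_n-\bx(\tau_n)={}&\sum_{t=m}^{n-1}\alpha_t\bxi_{t+1}
+\sum_{t=m}^{n-1}\int_{\tau_t}^{\tau_{t+1}}
\bigl[\f(\bx(\tau_t))-\f(\bx(u))\bigr]\,du\\
&+\sum_{t=m}^{n-1}\alpha_t\bigl[\f(\bth_t)-\f(\bx(\tau_t))\bigr].
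\end{align*}
On $[\tau_m,\tau_n]$ we have
$\nm{\dot{\bx}}\le L\nm{\bx}\le Le^{L(\tau_n-\tau_m)}R_n$, so the $t$-th
integral has norm at most $L^2\alpha_t^2e^{L(\tau_n-\tau_m)}R_n$.
Define $\delta_m:=\epsilon_m+L^2\sum_{t\ge m}\alpha_t^2$, which tends to
zero.
Using \eqref{eq:noise}, we get
\[
\nm{\bth_n-\bx(\tau_n)}\le\delta_me^{L(\tau_n-\tau_m)}R_n
+\sum_{t=m}^{n-1}L\alpha_t\nm{\bth_t-\bx(\tau_t)}.
\]
The first term on the right is nondecreasing in $n$, so \eqref{eq:gron}
yields
\begin{equation}\label{eq:key}
\nm{\bth_n-\bs(\tau_n-\tau_m,\bth_m)}\le\delta_me^{2L(\tau_n-\tau_m)}R_n,
\qquad\forall n\ge m\ge0.
\end{equation}

\emph{Step 3: Boundedness.}
It suffices to find a finite $C$ such that
\begin{equation}\label{eq:frac}
\nm{\bth_n}\le C+\tfrac34R_n\quad\text{for all large }n.
\end{equation}
Indeed, after increasing $C$ this holds for every $n$.
Taking maxima then gives $R_n-1\le C+\frac34R_n$, that is, $R_n\le4(C+1)$.

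Suppose first that $\tau_\infty:=\sum_t\alpha_t$ is finite.
Fix $m$ with $\delta_me^{2L\tau_\infty}\le\frac34$.
Then \eqref{eq:key} gives \eqref{eq:frac} with
$C=e^{L\tau_\infty}\nm{\bth_m}$.

Suppose next that \eqref{eq:div} holds.
Choose $T>0$ with $\mu e^{-\gamma T}\le\frac12$.
For large $n$, let $m(n)$ be the last index with $\tau_{m(n)}\le\tau_n-T$.
Then $m(n)<n$, $m(n)\to\infty$, and $\tau_n-\tau_{m(n)}\in[T,T+1]$ because
every step size is less than one.
By \eqref{eq:key} and (F3),
\begin{equation}\label{eq:half}
\nm{\bth_n}\le\tfrac12\nm{\bth_{m(n)}}+\delta_{m(n)}e^{2L(T+1)}R_n.
\end{equation}
Since $\nm{\bth_{m(n)}}\le R_n$ and $\delta_{m(n)}\to0$, this gives
\eqref{eq:frac} with $C=0$.
The first conclusion is proved.

\emph{Step 4: Convergence.}
Assume \eqref{eq:div}.
By Step 3, $\{R_n\}$ is bounded, so $\ell:=\limsup_n\nm{\bth_n}$ is finite
and the last term of \eqref{eq:half} tends to zero.
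Hence $\ell\le\ell/2$, and $\ell=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}

\begin{proof}
Again take $\bths=\bz$.
Assumption (F3) was used only to obtain \eqref{eq:half}.
Under (F3$'$), that inequality holds with $B$ added to its right side.
So \eqref{eq:frac} holds with $C=B$, and the iterates are bounded.

Now assume \eqref{eq:div} and global asymptotic stability, and let $\eta>0$.
By stability, there is an open ball $U$ about $\bz$ such that solutions
starting in $U$ never exceed $\eta$ in norm.
The open sets $\{\bth:\bs(u,\bth)\in U\}$, $u>0$, cover $\R^d$, so finitely
many of them cover a closed ball containing the iterates.
Thus there is a $T'>0$ such that $\nm{\bs(u,\bth_m)}\le\eta$ for all
$u\ge T'$ and all $m$.
Define $m(n)$ with $T'$ in place of $T$.
Then \eqref{eq:key} gives $\limsup_n\nm{\bth_n}\le\eta$, and $\eta$ was
arbitrary.

Finally, assume the hypotheses of Theorem \ref{thm:BM}, in the original
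coordinates, and let $\bs_\infty$ be the flow of $\f_\infty$.
Its trajectories from unit vectors $\bv$ stay in a compact ball $K$, and
there is a $T>0$ such that $\nm{\bs_\infty(u,\bv)}\le\frac14$ for all such
$\bv$ and all $u\ge T$.
The curve $\bs(u,r\bv)/r$ starts at $\bv$ and solves the ODE of $\f_r$,
which has Lipschitz constant $L$.
By Gronwall's inequality, for $0\le u\le T+1$,
\[
\nm{\bs(u,r\bv)/r-\bs_\infty(u,\bv)}
\le(T+1)e^{L(T+1)}\sup_K\nm{\f_r-\f_\infty}.
\]
The right side is at most $\frac14$ for all $r$ beyond some $r_0$.
Hence $\nm{\bs(u,\bth)}\le\frac12\nm{\bth}$ whenever $u\in[T,T+1]$ and
$\nm{\bth}\ge r_0$.
For $u\in[T,T+1]$ and $\nm{\bth}\le r_0$, continuity bounds
$\nm{\bs(u,\bth)}$ by some $B_0$.
So (F3$'$) holds with $B=B_0+\frac32\nm{\bths}$.
\end{proof}

\section{Examples}\label{sec:ex}

The examples show that Theorem \ref{thm:main} is strictly more general than
Theorem \ref{thm:MV}.

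\begin{example}
Let $G:\R^d\to\R^d$ be a contraction in the maximum norm, with modulus
$\beta<1$ and fixed point $\bths$.
Then $\f(\bth):=G(\bth)-\bth$ satisfies (F1) and (F2).
The curve $\mathbf{y}(u):=e^u(\bs(u,\bth)-\bths)$ obeys
$\nm{\dot{\mathbf{y}}}_\infty\le\beta\nm{\mathbf{y}}_\infty$, so (F3) holds
with $\mu=\sqrt d$ and $\gamma=1-\beta$.
Theorem \ref{thm:main} therefore applies, in agreement with \cite{Tsi94}.
When $G$ is the Bellman optimality operator of a discounted Markov decision
process, $\f$ is in general not differentiable, and Theorem \ref{thm:MV}
does not apply.
\end{example}

\begin{example}
Let $d=1$ and
\[
f(\theta):=-3\theta+\sin\theta+\theta\sin\bigl(\ln(1+\theta^2)\bigr).
\]
This function is smooth, with $|f'|\le7$ and $\theta f(\theta)\le-\theta^2$.
So (F1), (F2) and (F3) hold, with $\theta^*=0$ and $\mu=\gamma=1$.
However, $f''(\theta)=-\sin\theta+O(1/|\theta|)$ as $|\theta|\to\infty$, so
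(F4) fails.
Also, $f(r)/r$ has no limit as $r\to\infty$.
Thus Theorem \ref{thm:main} applies, while Theorems \ref{thm:MV} and
\ref{thm:BM} do not.
\end{example}

\section{Conclusions and Future Work}\label{sec:conc}

We have derived the theorems of Vidyasagar and of Borkar and Meyn from the
single estimate \eqref{eq:key}, which holds without any stability assumption
on the ODE.
Assumptions (N1) and (N2) served only to make the series
$\sum_t\alpha_t\bxi_{t+1}/R_t$ converge almost surely.
The proof therefore applies to any other noise model with this property,
and it would be worthwhile to find out which Markovian models have it.

The intermediate results \cite[Theorems 5 and 6]{MV23} are bypassed here
and not reproved, and they have uses of their own.
In particular, when a suitable Lyapunov function is given, the first of them
covers some bounded maps $\f$, for which (F3) and (F3$'$) both fail.
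We do not know whether a running-maximum argument can handle that case.

\end{document}
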